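\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\id}{\,\mathrm d}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bo}{\mathbf 0}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Slow manifolds of Nesterov's accelerated gradient method:\\ the critical damping is nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
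Nesterov's accelerated gradient method is modeled by the flow
$\ddot\bx+(\rho/t)\dot\bx+\nabla f(\bx)=\bo$. On a bounded time interval and for large $\rho$,
this flow is known to reduce to a first-order flow on an attracting slow manifold.
We determine how much damping is needed for such a reduction to last until convergence.
If $\rho\le 9$, there is no such manifold for any convex $C^2$ function with a unique minimizer,
in any dimension. For every $\rho>9$, there is one for some convex polynomial.
Among objectives that grow at least like the $p$-th power of the distance to the minimizer,
the least possible damping is exactly $\big(1+2\sqrt{(p-1)/(p-2)}\big)^2$.
The same critical values govern uniformly attracting slow manifolds of the discrete iterations.
We also characterize, for $3\le\rho\le9$, the trajectories that eventually minimize the
action of the flow. Three examples are worked out.
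\end{abstract}

\section{Introduction}
We study the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ of class $C^2$
that has a unique minimizer $\bx^\ast$. Such a function has bounded sublevel sets.
Throughout, we normalize $\bx^\ast=\bo$ and $f(\bx^\ast)=0$.

A standard way to compute $\bx^\ast$ is Nesterov's accelerated gradient descent~\cite{nesterov},
\begin{equation}\label{eq:iter}
\bx_{k+1}=\by_k-s\nabla f(\by_k),\qquad \by_k=\bx_k+\lambda_k(\bx_k-\bx_{k-1}),\qquad
\lambda_k=\frac{k}{k+\rho},
\end{equation}
with step size $s>0$ and damping parameter $\rho>0$. Su et al.~\cite{su} identified its
small step size limit as the \emph{Nesterov flow}
\begin{equation}\label{eq:flow}
\ddot\bx+\frac\rho t\dot\bx+\nabla f(\bx)=\bo .
\end{equation}
The classical choice is $\rho=3$, and every $\rho\ge3$ gives $f(\bx(t))=\mathcal O(t^{-2})$.
Wibisono et al.~\cite{wibisono} interpreted such flows as Euler--Lagrange equations.
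For~\eqref{eq:flow}, the action is
\begin{equation}\label{eq:action}
\int t^\rho\Big(\tfrac12|\dot\bx|^2-f(\bx)\Big)\id t .
\end{equation}

Farazmand~\cite{faraz} applied Fenichel's singular perturbation theory~\cite{fenichel}
to~\eqref{eq:flow}. He showed that, given a time interval $[t_0,t_0+T]$, there is a $\rho_0$
such that for $\rho>\rho_0$ the flow has an attracting invariant graph $\dot\bx=\bg(\bx,t)$,
with $\bg\approx-(t/\rho)\nabla f$. On this slow manifold the position determines the velocity,
so that the accelerated flow is a first-order flow. That work gives no estimate of $\rho_0$,
and its simulations use $\rho=3$ and $\rho=1.5$. It leaves open whether the manifold extends
to $T=\infty$, and whether the iterations~\eqref{eq:iter} have a similar reduction.

In this paper, we show that a slow manifold which lasts until convergence requires $\rho>9$,
whatever the objective and the dimension, and that the number nine cannot be improved.
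More precisely, suppose that for some $p>2$ and $c>0$,
\begin{equation}\label{eq:growth}
f(\bx)\ge c|\bx|^p\quad\text{near }\bx^\ast .
\end{equation}
Then the least damping at which such an $f$ can have a slow manifold is
\begin{equation}\label{eq:rhop}
\rho_p=\left(1+2\sqrt{\frac{p-1}{p-2}}\right)^2 ,
\end{equation}
which decreases from $\infty$ to $9$ as $p$ increases from $2$ to $\infty$
(Theorems~\ref{thm:main} and~\ref{thm:exist}). The iterations have the same critical values,
for every step size (Theorem~\ref{thm:disc}). Below nine, a finite horizon does not help much:
the manifold of trajectories released from rest folds before they settle near $\bx^\ast$
(Proposition~\ref{prop:finite}).

These numbers have a counterpart in elliptic equations, since~\eqref{eq:flow} is the radial
form of $\Delta U+\nabla f(U)=0$ in dimension $\rho+1$. For scalar $U$, Joseph and
Lundgren~\cite{jl} found the threshold~\eqref{eq:rhop} for power nonlinearities.
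Cabr\'e and Capella~\cite{cc04} and Villegas~\cite{vil07} proved that nonconstant bounded radial
solutions can be stable only in dimensions above ten. Villegas~\cite{vil16} also found a gap
between the possible decay rates of solutions that are stable outside a ball, and
Fazly~\cite{fazly} treated systems under a sign condition on the coupling.
Our monotonicity formula~\eqref{eq:mono} is a pointwise, vector-valued form of the test function
argument of Cabr\'e and Capella. For $n=1$, the rate gap in Lemma~\ref{lem:gap} and the
non-crossing of trajectories in case (a) of Theorem~\ref{thm:exist} are essentially contained in
these works. Several further steps are needed here. We derive stability from an attracting graph
that need not be a gradient, we use convexity in place of the monotonicity of scalar solutions,
and we exclude rapidly decaying trajectories by a volume argument. We also treat the iterations,
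whose linearization lacks the symplectic structure of the flow.

In optimization, attracting invariant manifolds have been constructed for constant momentum and
small steps~\cite{ks}, and have been proposed as an explanation of acceleration~\cite{mehra}.
Zhang et al.~\cite{zhang} showed that, for quadratic $f$, long trajectories do not
minimize~\eqref{eq:action}. Morteza and Wright~\cite{mw} recently connected this question with
elliptic stability. For $\rho=3$ and $f=|\bx|^p/p$, they proved that a nonconstant trajectory
released from rest is eventually a local minimizer exactly when $p=4$, and they asked what happens
for other objectives. Proposition~\ref{prop:action} characterizes the eventually minimizing
trajectories of every convex $f\in C^4$ with a unique minimizer.

Section~\ref{sec:flow} treats the Nesterov flow and Section~\ref{sec:iter} the iterations.
In Section~\ref{sec:ex}, we apply the results to the three examples of~\cite{faraz}.
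Section~\ref{sec:conc} summarizes the results and states what remains open.

\section{Multiscale analysis -- Nesterov flow}\label{sec:flow}
We use the exponents
\begin{equation}\label{eq:exps}
\nu=\frac{\rho-1}2,\qquad \gamma_\pm=\frac{\rho-3}2\pm\sqrt\rho,\qquad \kappa=\frac2{p-2}.
\end{equation}
Since $2\gamma_-=(\sqrt\rho-1)^2-4$ and $\rho_p=(1+\sqrt{2\kappa+4})^2$, we have
\begin{equation}\label{eq:equiv}
\gamma_->0\iff\rho>9,\qquad \gamma_-\ge\kappa\iff\rho\ge\rho_p,\qquad \gamma_+>\nu\iff\rho>1 .
\end{equation}
The energy $f(\bx)+\frac12|\dot\bx|^2$ does not increase along~\eqref{eq:flow}, so every
trajectory is bounded in forward time. The letters $c$ and $C$ denote positive constants that
may depend on the trajectory but not on time.

\subsection{The critical damping}
Let $t_0>0$, and let $\Omega$ be a relatively open subset of $\mathbb R^n\times[t_0,\infty)$
with time slices $\Omega_t$ and $\Omega_{t_0}\neq\emptyset$. For $\bg\in C^1(\Omega;\mathbb R^n)$,
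we call
\[
\cM=\{(\bx,\dot\bx,t):\ (\bx,t)\in\Omega,\ \dot\bx=\bg(\bx,t)\}
\]
an \emph{invariant graph} if every trajectory that starts on $\cM$ stays on $\cM$ at all later times.
Along a trajectory on $\cM$, put $H(t)=\nabla^2f(\bx(t))$ and $G(t)=\nabla\bg(\bx(t),t)$,
and define the invertible matrices $Y(t)$ and $N(t)$ by
\begin{equation}\label{eq:YN}
\dot Y=GY,\qquad \dot N=-\Big(\frac\rho tI+G\Big)N,\qquad Y(t_0)=N(t_0)=I .
\end{equation}
The matrix $Y(t)$ is the derivative of $\bx(t)$ with respect to $\bx(t_0)$ within $\cM$.
Its columns therefore solve the linearized equation
\begin{equation}\label{eq:jacobi}
\ddot\bxi+\frac\rho t\dot\bxi+H\bxi=\bo ,
\end{equation}
and $G=\dot YY^{-1}$ solves the Riccati equation
\begin{equation}\label{eq:ric}
\dot G+G^2+\frac\rho tG+H=0 .
\end{equation}
For any solution of~\eqref{eq:jacobi}, the component $\mathbf d=\dot\bxi-G\bxi$ normal to $\cM$
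then equals $N(t)\mathbf d(t_0)$, and
\begin{equation}\label{eq:voc}
\bxi(t)=Y(t)\Big[\bxi(t_0)+\int_{t_0}^tY^{-1}N\id\tau\ \mathbf d(t_0)\Big].
\end{equation}
Thus $Y$ describes contraction within $\cM$, and $N$ describes attraction towards $\cM$.

\begin{defn}\label{def:slow}
An invariant graph is a \emph{slow manifold} if, along each of its trajectories starting at time $t_0$,
\begin{equation}\label{eq:dom}
\int_{t_0}^\infty\|Y(t)^{-1}\|\,\|N(t)\|\id t<\infty .
\end{equation}
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that the Nesterov flow~\eqref{eq:flow} has a slow manifold $\cM$. Then:
\begin{enumerate}[(i)]
\item $\rho>9$ and $\nabla^2f(\bx^\ast)=0$.
\item If $f$ satisfies~\eqref{eq:growth}, then $\rho\ge\rho_p$.
\item For almost every initial point in $\Omega_{t_0}$, the trajectory on $\cM$ satisfies
\begin{equation}\label{eq:slowrate}
\max_{t\le\tau\le2t}|\bx(\tau)|\ge c\,t^{-\gamma_-}\quad\text{for all large }t .
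\end{equation}
\end{enumerate}
\end{thm}

Some comments are in order before the proof.

\begin{rem}
Condition~\eqref{eq:dom} is a weak form of normal hyperbolicity. It says that the attraction
dominates the tangential contraction, so that the bracket in~\eqref{eq:voc} converges.
It involves no rate and no uniformity over trajectories, and it is unchanged by a
reparametrization of time. The slices $\Omega_t$ may be fixed or may shrink arbitrarily fast,
and $\bg$ need not be a gradient. Some attraction has to be assumed. For $f=|\bx|^2/2$ on
$\mathbb R^2=\mathbb C$, the complex multiples of one solution with independent real and
imaginary parts fill an invariant graph, for every $\rho$.
\end{rem}

\begin{rem}
Consider the Euclidean flows of~\cite{wibisono},
$\ddot\bx+(e^{\alpha_t}-\dot\alpha_t)\dot\bx+e^{2\alpha_t+\beta_t}\nabla f(\bx)=\bo$,
with $\dot\beta_t=\theta e^{\alpha_t}$ for a constant $\theta>0$ and $\beta_t\to\infty$.
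In the time $(2/\theta)e^{\beta_t/2}$, they become~\eqref{eq:flow} with $\rho=1+2/\theta$.
A slow manifold therefore requires $\theta<1/4$. The polynomial and exponential families
of~\cite{wibisono} have $\theta=1$.
\end{rem}

The proof rests on two lemmas. The first shows that a symmetric solution of~\eqref{eq:ric}
forbids a whole band of convergence rates.

\begin{lem}\label{lem:gap}
Let $\rho>1$, and let $\bx$ be a trajectory along which~\eqref{eq:ric} has a symmetric
solution $G$ on some interval $[t_1,\infty)$. Then $\bx(t)\to\bx^\ast$ and
$\nabla^2f(\bx^\ast)=0$. Either~\eqref{eq:slowrate} holds or
$|\bx(t)|=\mathcal O(t^{-\gamma_+})$. Under~\eqref{eq:growth}, we also have
$|\bx(t)|=\mathcal O(t^{-\kappa})$.
\end{lem}

\begin{proof}
We first bound $G$. For a unit vector $\be$, put $q=-t\langle G\be,\be\rangle$.
Since $H\succeq0$ and $\langle G^2\be,\be\rangle\ge\langle G\be,\be\rangle^2$,
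equation~\eqref{eq:ric} gives $t\dot q\ge q(q-\rho+1)$. Hence $q$ increases whenever it is
negative, and it would blow up in finite time if it exceeded $\rho-1$.
It follows that $t\|G\|$ is bounded.

Next, let $\bv=\dot\bx$, $\bz=t(\dot\bv-G\bv)$ and $\bw=(\bv,\bz)$.
Differentiating~\eqref{eq:flow} gives
\begin{equation}\label{eq:v}
\ddot\bv+\frac\rho t\dot\bv+H\bv=\frac\rho{t^2}\bv .
\end{equation}
Eliminating $H$ by means of~\eqref{eq:ric}, we obtain
\begin{equation}\label{eq:sys}
t\dot\bv=tG\bv+\bz,\qquad t\dot\bz=-tG\bz-(\rho-1)\bz+\rho\bv .
\end{equation}
Define $\cI(t)=t^{\rho-1}\langle\bv,\bz\rangle$. Because $G$ is symmetric, it drops out of the
derivative:
\begin{equation}\label{eq:mono}
\dot{\cI}=t^{\rho-2}\big(|\bz|^2+\rho|\bv|^2\big)\ge\frac{2\sqrt\rho}t\,|\cI| .
\end{equation}

We now compare $\bw$ with $\bx$. By~\eqref{eq:sys}, $|\dot\bw|\le C|\bw|/t$, so $|\bw|$ varies by
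a bounded factor on $[t,2t]$. Integrating $\dot\bv=G\bv+\bz/t$ over $[t,(1+\epsilon)t]$,
with $\epsilon\le1/2$, gives
\[
\epsilon|\bw(t)|\le C\max_{[t,3t/2]}|\bv|+C\epsilon^2|\bw(t)| .
\]
Fixing a small $\epsilon$, we find $\tau\in[t,3t/2]$ with $|\bv(\tau)|\ge c|\bw(t)|$.
For $\delta\le1/2$, Taylor's formula then yields
$|\bx(\tau+\delta t)-\bx(\tau)|\ge(c\delta-C\delta^2)\,t|\bw(t)|$. Fixing a small $\delta$, we get
\begin{equation}\label{eq:wx}
t|\bw(t)|\le C\max_{[t,2t]}|\bx| .
\end{equation}

Let $R(t)=\sup_{\tau\ge t}|\bx(\tau)|$. By~\eqref{eq:flow}, \eqref{eq:sys} and~\eqref{eq:wx},
\[
|\nabla f(\bx(t))|\le C|\bw(t)|/t\le CR(t)/t^2 .
\]
As $\bx$ is bounded, this implies $\bx(t)\to\bx^\ast$. Integrating~\eqref{eq:ric} shows that
$\int_t^{2t}H\id\tau=\mathcal O(1/t)$, and so $\nabla^2f(\bx^\ast)=0$.
Under~\eqref{eq:growth}, convexity gives $|\nabla f(\bx)|\ge c|\bx|^{p-1}$ near $\bx^\ast$.
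Hence $R^{p-1}\le CR/t^2$ for large $t$, that is, $R=\mathcal O(t^{-\kappa})$.

It remains to prove the alternative. By~\eqref{eq:mono}, both $t^{-2\sqrt\rho}\,\cI$ and
$t^{2\sqrt\rho}\,\cI$ are nondecreasing. If $\cI$ is positive at some time, then
$\cI\ge ct^{2\sqrt\rho}$ from that time on. Thus $t|\bw|\ge ct^{-\gamma_-}$,
and~\eqref{eq:wx} gives~\eqref{eq:slowrate}. Otherwise, $-Ct^{-2\sqrt\rho}\le\cI\le0$ on
$[t_1,\infty)$, and~\eqref{eq:mono} gives
\[
c\,t^{\rho-1}|\bw(t)|^2\le\cI(2t)-\cI(t)\le Ct^{-2\sqrt\rho}.
\]
Then $|\bv|=\mathcal O(t^{-1-\gamma_+})$, and integration gives
$|\bx|=\mathcal O(t^{-\gamma_+})$.
\end{proof}

The matrix $\nabla\bg$ of a slow manifold need not be symmetric. The second lemma supplies a
symmetric substitute.

\begin{lem}\label{lem:sym}
Along a trajectory that satisfies~\eqref{eq:dom}, equation~\eqref{eq:ric} has a symmetric
solution on some interval $[t_1,\infty)$.
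\end{lem}

\begin{proof}
For matrix solutions $U,V$ of~\eqref{eq:jacobi}, the Wronskian
$[U,V]=t^\rho(U^\top\dot V-\dot U^\top V)$ is constant in time. It defines a symplectic form on
the $2n$-dimensional space of solutions. Put $S(t)=\int_t^\infty Y^{-1}N\id\tau$ and $Z=YS$.
Then $S\to0$ and $\dot Z=GZ-N$. By~\eqref{eq:voc}, the columns of $Y$ and $Z$ form a basis of
solutions. With $D=t^\rho Y^\top N$, we compute
\[
[Y,Z]=[Y,Y]S-D,\qquad [Z,Z]=S^\top[Y,Y]S-S^\top D+D^\top S .
\]
The first identity shows that $D$ is bounded. The second then shows that the constant $[Z,Z]$
tends to zero, and hence vanishes. Thus the columns of $Z$ span a Lagrangian subspace.

Choose a Lagrangian complement of this subspace. Like every complement, it is spanned by the
columns of $U=Y+ZE$ for some constant matrix $E$. The matrix $U=Y(I+SE)$ is invertible for
large $t$. There $\dot UU^{-1}$ solves~\eqref{eq:ric}, and it is symmetric because $[U,U]=0$.
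\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We label the trajectories on $\cM$ by $\ba=\bx(t_0)\in\Omega_{t_0}$. We claim that the labels
for which $|\bx(t)|=\mathcal O(t^{-\nu})$ form a null set.

Suppose not. Then there are a constant $C$ and a bounded set $\mathcal A\subset\Omega_{t_0}$ of
positive measure on which $|\bx(t)|\le Ct^{-\nu}$ for all $t\ge t_0$ and the
integral~\eqref{eq:dom} is at most $C$. The map $\ba\mapsto\bx(t)$ is injective, since it is the
flow map of $\dot\bx=\bg(\bx,t)$. Its Jacobian is $\det Y>0$. Comparing volumes, we get
\[
\int_{\mathcal A}\det Y(t)\id\ba\le Ct^{-n\nu}.
\]
Liouville's formula and~\eqref{eq:YN} give $\det N=(t_0/t)^{n\rho}/\det Y$. Hence
$\|Y^{-1}\|\|N\|\ge(t_0/t)^\rho(\det Y)^{-2/n}$. By Jensen's inequality,
\[
\int_{\mathcal A}\|Y(t)^{-1}\|\,\|N(t)\|\id\ba\ge c\,t^{-\rho+2\nu}=\frac ct .
\]
The left side is integrable over $[t_0,\infty)$ and the right side is not. This proves the claim.

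If $\rho\le1$, then $\nu\le0$ and every trajectory is $\mathcal O(t^{-\nu})$, contrary to the claim.
So $\rho>1$, and Lemmas~\ref{lem:gap} and~\ref{lem:sym} apply to every label.
In particular, $\nabla^2f(\bx^\ast)=0$. Since $\gamma_+>\nu$, the claim rules out the
alternative $|\bx|=\mathcal O(t^{-\gamma_+})$ for almost every label. This proves (iii).
Now~\eqref{eq:slowrate} and $\bx(t)\to\bo$ force $\gamma_->0$. Under~\eqref{eq:growth}, the bound
$|\bx|=\mathcal O(t^{-\kappa})$ forces $\gamma_-\ge\kappa$. Statements (i) and (ii) follow
from~\eqref{eq:equiv}.
\end{proof}

\subsection{Slow manifolds above the critical damping}
The trajectories that model~\eqref{eq:iter} are those \emph{released from rest}, with
$\bx(0)=\ba$ and $\dot\bx(0)=\bo$. We denote them by $\bx(t;\ba)$. They solve the Volterra equation
\[
\bx(t)=\ba-\int_0^t\tau^{-\rho}\int_0^\tau u^\rho\,\nabla f(\bx(u))\id u\id\tau ,
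\]
so they are unique, depend on $\ba$ in a $C^1$ manner, and satisfy $\dot\bx=\mathcal O(t)$ as $t\to0$.

\begin{thm}\label{thm:exist}
Let $p>2$, and assume one of the following.
\begin{enumerate}[(a)]
\item $f(\bx)=|\bx|^p/p$ and $\rho\ge\rho_p$. In this case, put $\cB=\mathbb R^n$ and
$\Lambda=(\kappa+2)(2\nu-\kappa)$.
\item For some $m,M>0$, we have $\langle\nabla f(\bx),\bx\rangle\ge m|\bx|^p$ and
$\|\nabla^2f(\bx)\|\le M|\bx|^{p-2}$ on an open ball $\cB$ centered at $\bx^\ast$, and
$\rho\ge3+12\Gamma$ with $\Gamma=M/((p-2)m)$. In this case, put $\Lambda=(3\rho+1)\Gamma$.
\end{enumerate}
Then $\Lambda\le\nu^2$, with equality only in case (a) at $\rho=\rho_p$.
Let $\sigma_\pm=\nu\pm\sqrt{\nu^2-\Lambda}$. For every $t_0>0$, the following hold.
\begin{enumerate}[(i)]
\item The trajectories $\bx(t;\ba)$, with $\ba\in\cB$ and $t\ge t_0$, form a slow manifold $\cM$.
The flow on $\cM$ is a gradient flow $\dot\bx=-\nabla\phi(\bx,t)$ with
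$0\preceq\nabla^2\phi\preceq(\sigma_-/t)I$.
\item Assume $\Lambda<\nu^2$. Let $\bx$ be any trajectory with $\bx(t_0)\in\Omega_{t_0}$, and put
\[
\delta=\frac{t_0\,|\dot\bx(t_0)-\bg(\bx(t_0),t_0)|}{\sigma_+-\sigma_-}.
\]
If the closed ball of radius $\delta$ about $\bx(t_0)$ lies in $\Omega_{t_0}$, then some
trajectory $\tilde\bx$ on $\cM$ satisfies $|\bx(t)-\tilde\bx(t)|\le\delta\,(t_0/t)^{\sigma_+}$
for all $t\ge t_0$.
\end{enumerate}
\end{thm}

\begin{rem}
Case (a) shows that all three parts of Theorem~\ref{thm:main} are sharp in every dimension.
The value $\rho_p$ is attained. Every $\rho>9$ exceeds $\rho_p$ for some even $p$, and then
$|\bx|^p/p$ is a convex polynomial. Finally, every $\rho>9$ equals $\rho_p$ for some real $p$,
and the proof below then gives $|\bx(t;\ba)|\le Ct^{-\kappa}=Ct^{-\gamma_-}$.
\end{rem}

We use a cone estimate of the kind familiar from invariant manifold theory.

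\begin{lem}\label{lem:cone}
Let $\rho>1$, $0<\Lambda\le\nu^2$ and $\sigma_\pm=\nu\pm\sqrt{\nu^2-\Lambda}$.
Let $\bxi$ solve~\eqref{eq:jacobi} on an interval, where now $H(t)$ is any continuous symmetric
matrix with $0\preceq H\preceq\Lambda t^{-2}I$. Where $\bxi\ne\bo$, the quantity
$q=-t\langle\bxi,\dot\bxi\rangle/|\bxi|^2$ satisfies
\begin{equation}\label{eq:cone}
t\dot q\le(q-\sigma_-)(q-\sigma_+)\le(q-\nu)^2 .
\end{equation}
If $\sigma\in[\sigma_-,\sigma_+]$ and $q\le\sigma$ at some time, then from that time on
$q\le\sigma$ and $t^\sigma|\bxi|$ is nondecreasing. If the interval is $[0,T)$, the matrix
solution with $U(0)=I$ and $\dot U(0)=0$ is invertible, and $P=-\dot UU^{-1}$ is symmetric with
$0\preceq P\preceq(\sigma_-/t)I$.
\end{lem}

\begin{proof}
Differentiation gives
\[
t\dot q=2q^2-(\rho-1)q-\frac{t^2|\dot\bxi|^2}{|\bxi|^2}
+\frac{t^2\langle H\bxi,\bxi\rangle}{|\bxi|^2}\le q^2-2\nu q+\Lambda ,
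\]
which is~\eqref{eq:cone}. The bound $q\le\sigma$ is therefore preserved. Since
$q=-t\frac{\mathrm d}{\mathrm dt}\log|\bxi|$, it makes $t^\sigma|\bxi|$ nondecreasing, so that
$\bxi$ cannot reach $\bo$. For $\bxi=U\be$, we have $q(0^+)=0<\sigma_-$. Hence $U$ is invertible
and $\langle P\bxi,\bxi\rangle\le(\sigma_-/t)|\bxi|^2$. The matrix $P$ is symmetric because
$[U,U]=0$. Finally, $\frac{\mathrm d}{\mathrm dt}(t^\rho P)=t^\rho(P^2+H)\succeq0$ gives $P\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
In case (a), $\nu^2-\Lambda=(\nu-\kappa-2)^2-(2\kappa+4)$, and $\rho\ge\rho_p$ means that
$\nu\ge\kappa+2+\sqrt{2\kappa+4}$. In case (b),
$4(\nu^2-\Lambda)=(\rho-1)(\rho-1-12\Gamma)-16\Gamma>0$. This proves the assertion about $\Lambda$.

The main step is to find, for each $t>0$, a ball $\cB_t$ such that
\begin{equation}\label{eq:ball}
\bx(t;\ba)\in\cB_t\ \text{ for all }\ba\in\cB,\qquad\text{and}\qquad
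\|\nabla^2f\|\le\Lambda/t^2\ \text{ on }\cB_t .
\end{equation}
We may assume $\ba\neq\bo$.

In case (a), $\bx=r(t)\ba/|\ba|$, where $\ddot r+(\rho/t)\dot r+|r|^{p-2}r=0$.
This equation also has the solutions $\pm b(t)$, where $b^{p-2}=\kappa(2\nu-\kappa)t^{-2}$.
As long as $|r|<b$, the functions $b\pm r$ solve scalar equations of the form~\eqref{eq:jacobi}
with $0\le H\le(p-1)b^{p-2}=\Lambda/t^2$. For both, $q\to\kappa<\nu$ as $t\to0$.
By Lemma~\ref{lem:cone}, neither can vanish. So $|r|<b$ at all times, and we take
$\cB_t=\{|\bx|<b(t)\}$.

In case (b), take $\cB_t=\cB\cap\{Mt^2|\bx|^{p-2}<\Lambda\}$, and suppose that $\bx(t)$ first
leaves $\cB_t$ at a time $T$. On $[0,T)$, the trajectory itself solves~\eqref{eq:jacobi} with
$H=\int_0^1\nabla^2f(\tau\bx)\id\tau$. Lemma~\ref{lem:cone} gives $\dot\bx=-P\bx$ with
$0\preceq P\preceq(\nu/t)I$. Therefore $r=|\bx|$ is positive and nonincreasing, and $h=r^2/2$
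satisfies $|\dot\bx|^2\le-(\nu/t)\dot h$. It follows that
\[
\ddot h+\frac\rho t\dot h=|\dot\bx|^2-\langle\nabla f(\bx),\bx\rangle\le-\frac\nu t\dot h-mr^p .
\]
We multiply by $t^{\rho+\nu}$, integrate, and use the monotonicity of $r$. This gives
$\dot h\le-2mt\,r^p/(3\rho+1)$, and one more integration gives
$r^{2-p}\ge|\ba|^{2-p}+Mt^2/\Lambda$. Hence $\bx(T)\in\cB_T$, a contradiction.
This proves~\eqref{eq:ball}.

(i) The difference of two trajectories solves~\eqref{eq:jacobi}, with $H$ the average of
$\nabla^2f$ over the segment joining them. By~\eqref{eq:ball} and Lemma~\ref{lem:cone}, two
distinct trajectories released from rest in $\cB$ never meet, and their difference has
$q\le\sigma_-$. The same lemma shows that $U=\partial\bx(t;\ba)/\partial\ba$ is invertible.
Thus $\ba\mapsto\bx(t;\ba)$ is a diffeomorphism from $\cB$ onto an open set $\Omega_t$, and
$\bg(\bx(t;\ba),t)=\dot\bx(t;\ba)$ defines a $C^1$ invariant graph. The matrix $\nabla\bg=-P$ is
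symmetric and $\Omega_t$ is simply connected. So $\bg=-\nabla\phi$, with the stated bounds.

To verify~\eqref{eq:dom}, note that $N=(t_0/t)^\rho Y^{-\top}$ by symmetry, and that
$Y=U(t)U(t_0)^{-1}$. Choose $\tau\le t_0$ with $\tau\|P(\tau)\|\le\nu/2$. For $\bxi=U\be$ and
$t\ge\tau$, inequality~\eqref{eq:cone} gives $\nu-q\ge1/\ell(t)$, where
$\ell(t)=2/\nu+\log(t/\tau)$. Hence $|U(t)\be|\ge c\,t^{-\nu}\ell(t)$ for all unit vectors $\be$.
The integrand in~\eqref{eq:dom} is therefore at most $C/(t\,\ell(t)^2)$, which is integrable.

(ii) Suppose that $\bx(t)\in\Omega_t$ on $[t_0,T]$. Let $\tilde\bx_T$ be the trajectory on $\cM$
with $\tilde\bx_T(T)=\bx(T)$, and put $\bxi=\bx-\tilde\bx_T$. Since $\bxi(T)=\bo$,
Lemma~\ref{lem:cone} shows that $q>\sigma_+$ wherever $\bxi\ne\bo$. So $t^{\sigma_+}|\bxi|$ is
nonincreasing on $[t_0,T]$. Differences of trajectories on $\cM$ have $q\le\sigma_-$, so at
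time $t_0$,
\[
\sigma_+|\bxi|^2\le-t_0\langle\bxi,\dot\bxi\rangle\le\sigma_-|\bxi|^2+(\sigma_+-\sigma_-)\delta|\bxi| .
\]
Thus $|\bxi(t)|\le\delta(t_0/t)^{\sigma_+}$ on $[t_0,T]$. In particular, $(\bx(T),T)$ lies in the
tube swept out by the closed $\delta$-ball under the flow on $\cM$. This tube is closed and
contained in $\Omega$, so $(\bx(t),t)$ never leaves $\Omega$. We obtain $\tilde\bx$ by letting
$T\to\infty$ along a sequence for which $\tilde\bx_T(t_0)$ converges.
\end{proof}

\subsection{Finite times and least action}
It is suggested in~\cite{faraz} that a finite horizon suffices in practice, because one only has
to reach a prescribed tolerance. The trajectories released from rest form a $C^1$ graph only
while $\partial\bx/\partial\ba$ is invertible. For $\rho<9$, this ends before they settle
near $\bx^\ast$. The following estimate is a vector analogue of the bound for stable radial
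solutions in~\cite{cc06}.

\begin{prop}\label{prop:finite}
Let $1\le\rho<9$, and suppose that $\partial\bx(t;\ba)/\partial\ba$ is invertible for
$0<t<2\tau$. Then
\[
\max_{\tau\le t\le2\tau}\big(|\bx(t;\ba)|+t|\dot\bx(t;\ba)|\big)\ge c_\rho|\ba| ,
\]
where $c_\rho>0$ depends only on $\rho$. One can take $c_3=0.6$.
\end{prop}

\begin{proof}
Assume $\ba\ne\bo$. With $U=\partial\bx/\partial\ba$, the matrix $G=\dot UU^{-1}$ is a symmetric
solution of~\eqref{eq:ric}, so~\eqref{eq:mono} holds on $(0,2\tau)$. Since $\cI(0^+)=0$, we have
$\cI>0$, and $\cI(t)\le(t/\tau)^{2\sqrt\rho}\,\cI(\tau)$ for $t\le\tau$.
Put $\theta=-\gamma_-=2\sqrt\rho-\gamma_+>0$. As $\gamma_+\ge0$, integration by parts gives
\[
\rho\int_0^\tau t^{\rho-2-\gamma_+}|\bv|^2\id t\le\int_0^\tau t^{-\gamma_+}\dot{\cI}\id t
\le\frac{2\sqrt\rho}\theta\,\tau^{-\gamma_+}\cI(\tau).
\]
Since $\int_0^\tau t^{2-\rho+\gamma_+}\id t=\tau^\theta/\theta$, the Cauchy--Schwarz inequality yields
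\[
|\bx(\tau)-\ba|^2\le\frac{2}{\sqrt\rho\,\theta^2}\,\tau^{3-\rho}\,\cI(\tau).
\]
Let $V=\max_{[\tau,2\tau]}t|\bv|$. On $[\tau,2\tau)$, we have
$\dot{\cI}\ge t^{\rho-2}|\bz|^2\ge t^{2-\rho}\cI^2/V^2$. Dividing by $\cI^2$ and integrating, we get
$\tau^{3-\rho}\cI(\tau)\le V^2/J$, where $J=\int_1^2u^{2-\rho}\id u$.
Thus $|\ba|\le|\bx(\tau)|+C_\rho V$ with $C_\rho^2=2/(\sqrt\rho\,\theta^2J)$, and we may take
$c_\rho=1/(1+C_\rho)$. For $\rho=3$, we find $C_3^2=2/(3\sqrt3)$, so that $C_3<2/3$.
\end{proof}

Following~\cite{mw}, we call a trajectory \emph{eventually locally minimizing} if there is a
$T_0$ such that, on every compact interval in $(T_0,\infty)$, it is an $H^1$-local minimizer
of~\eqref{eq:action} with fixed endpoints.

\begin{prop}\label{prop:action}
Let $f\in C^4$ and $3\le\rho\le9$.
\begin{enumerate}[(i)]
\item A trajectory is eventually locally minimizing if and only if $\nabla^2f(\bx^\ast)=0$ and
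$|\bx(t)|=\mathcal O(t^{1-\rho})$.
\item Every nonconstant trajectory released from rest fails to be a local minimizer on some
compact interval in $(0,\infty)$.
\end{enumerate}
\end{prop}

\begin{proof}
The second variation of~\eqref{eq:action} is
$\mathcal Q[\bxi]=\int t^\rho(|\dot\bxi|^2-\langle H\bxi,\bxi\rangle)\id t$.
If $\nabla^2f(\bx^\ast)=0$, convexity forces the third derivatives to vanish at $\bx^\ast$ as well.
In that case, $\nabla^2f=\mathcal O(|\bx|^2)$ and $\nabla f=\mathcal O(|\bx|^3)$.

(i) Let $\bx$ be eventually locally minimizing. By Jacobi's necessary condition, no nonzero
solution of~\eqref{eq:jacobi} vanishes twice in $(T_0,\infty)$. For $t_1>T_0$, the matrix solution
with $U(t_1)=0$ and $\dot U(t_1)=I$ is thus invertible for $t>t_1$, and $\dot UU^{-1}$ is a
symmetric solution of~\eqref{eq:ric}. Since $\gamma_-\le0$, Lemma~\ref{lem:gap} gives
$\nabla^2f(\bx^\ast)=0$ and $|\bx|=\mathcal O(t^{-\gamma_+})$. For $\rho\ge3$ we have
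$3\gamma_+>\rho+1$, so $\frac{\mathrm d}{\mathrm dt}(t^\rho\bv)=-t^\rho\nabla f(\bx)$ is integrable.
Hence $\bv=\mathcal O(t^{-\rho})$ and $\bx=\mathcal O(t^{1-\rho})$.

Conversely, the two conditions give $t^2\|H\|\to0$. Hardy's inequality
$\int t^\rho|\dot\bxi|^2\ge\nu^2\int t^{\rho-2}|\bxi|^2$ then makes $\mathcal Q$ coercive on all
late intervals, which implies local minimality.

(ii) Otherwise the proof of (i) gives $\bv=\mathcal O(t^{-\rho})$. For a scalar function $\chi$
with compact support in $(0,\infty)$, equation~\eqref{eq:v} and integration by parts yield
\[
\mathcal Q[\chi\bv]=\int t^\rho|\bv|^2\Big(\dot\chi^2-\frac\rho{t^2}\chi^2\Big)\id t .
\]
Let $\chi$ equal $1$ on $[2\epsilon,T]$, vanish outside $[\epsilon,2T]$, and be linear in between.
The positive term is $\mathcal O(\epsilon^{\rho+1}+T^{-\rho-1})$. So $\mathcal Q[\chi\bv]<0$ for
small $\epsilon$ and large $T$, a contradiction.
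\end{proof}

The rate $t^{1-\rho}$ in (i) is that of a free particle slowed by the damping alone.
Thus, in this range of $\rho$, a trajectory eventually minimizes the action only if it coasts
into a flat minimum.

\section{Multiscale analysis -- Nesterov iterations}\label{sec:iter}
We now turn to~\eqref{eq:iter}, whose state at step $k$ is $(\bx_k,\bv_k)$ with
$\bv_k=\bx_k-\bx_{k-1}$. An iteration can step over a fold, so a bound on the slope of the graph
has to be part of the definition. For the flow, $\|G\|\le\sigma/t$ gives
$\|Y^{-1}\|\|N\|\le(t/t_0)^{2\sigma-\rho}$, which is integrable exactly when $\sigma<\nu$.
We adopt this uniform version of~\eqref{eq:dom}.

\begin{defn}\label{def:disc}
A \emph{uniform slow manifold} of~\eqref{eq:iter} is a sequence of $C^1$ maps
$\bg_k:\Omega_k\to\mathbb R^n$, $k\ge k_0$, on uniformly bounded open neighborhoods of $\bx^\ast$,
with $\bg_k(\bx^\ast)=\bo$ and the following two properties.
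If $\bx_k\in\Omega_k$ and $\bv_k=\bg_k(\bx_k)$, then $\bx_{k+1}\in\Omega_{k+1}$ and
$\bv_{k+1}=\bg_{k+1}(\bx_{k+1})$. For some $\sigma<\nu$, each $\bg_k$ is Lipschitz with
constant $\sigma/k$.
\end{defn}

\begin{thm}\label{thm:disc}
Let $s>0$ be any step size.
\begin{enumerate}[(i)]
\item If $f\in C^4$ and~\eqref{eq:iter} has a uniform slow manifold, then $\rho\ge9$.
If $f$ also satisfies~\eqref{eq:growth}, then $\rho\ge\rho_p$.
\item If $f(\bx)=|\bx|^p/p$ with $p>2$, and $\rho>\rho_p$, then~\eqref{eq:iter} has a uniform
slow manifold.
\end{enumerate}
\end{thm}

\begin{rem}
For the flow, the velocity and the tangent vectors obey linear equations with the same Hessian,
namely~\eqref{eq:v} and~\eqref{eq:jacobi}. For the iterations, the velocity sees an averaged
Hessian. We use the four derivatives in (i), together with convexity, to show that the
difference is negligible.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
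Part (i) is proved in Appendix~\ref{app}. For (ii), recall that $\rho>\rho_p$ gives $\kappa<\nu$
and $(p-1)\kappa(2\nu-\kappa)<\nu^2$. Choose $\epsilon>0$ and $\sigma\in(\kappa,\nu)$ such that
\[
\Lambda:=(p-1)\big(\kappa(2\nu-\kappa)+2\epsilon\big)<\sigma(2\nu-\sigma).
\]
Define $b_k>0$ by $s\,b_k^{p-2}=(\kappa(2\nu-\kappa)+\epsilon)k^{-2}$. We truncate the gradient by setting
\[
F_k(\by)=\psi_k(|\by|)\frac{\by}{|\by|},\qquad
\psi_k(r)=\int_0^r\min\big\{s(p-1)u^{p-2},\ \Lambda k^{-2}\big\}\id u .
\]
The map $F_k$ is $C^1$ and Lipschitz with constant $\Lambda/k^2$. For large $k$, it equals
$s\nabla f$ on the ball $|\by|\le(1+\sigma/k)b_k$.

Fix a large $k_0$ and put $\bg_{k_0}(\bx)=-\sigma\bx/k_0$. Given a $C^1$ map $\bg_k$ on
$\mathbb R^n$ with Lipschitz constant $\sigma/k$, define
$\Phi_k=(\mathrm{id}-F_k)\circ(\mathrm{id}+\lambda_k\bg_k)$. The map $\Phi_k-\mathrm{id}$ has
Lipschitz constant at most
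\[
L_k=\frac{\lambda_k\sigma}k+\frac\Lambda{k^2}\Big(1+\frac\sigma k\Big)<1 .
\]
So $\Phi_k$ is a diffeomorphism, and $\bg_{k+1}=\mathrm{id}-\Phi_k^{-1}$ has Lipschitz constant at most
\[
\frac{L_k}{1-L_k}=\frac\sigma k+\frac{\Lambda-\rho\sigma+\sigma^2}{k^2}+\mathcal O(k^{-3})
\le\frac\sigma{k+1}.
\]
The graphs of the maps $\bg_k$ are invariant under the truncated iteration.

It remains to show that $\Phi_k$ maps $\Omega_k=\{|\bx|<b_k\}$ into $\Omega_{k+1}$, since the
truncation is inactive on these sets. All our maps commute with orthogonal transformations.
We may therefore regard them as odd functions on a line through the origin, where $\Phi_k$ and
$\mathrm{id}-F_k$ are increasing. We prove by induction that $\bg_k(b_k)\le b_k-b_{k-1}$.
This holds at $k_0$ because $\sigma>\kappa$. If it holds at $k$, Taylor's formula gives
\[
\Phi_k(b_k)\le(\mathrm{id}-F_k)\big(b_k+\lambda_k(b_k-b_{k-1})\big)
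=b_{k+1}-\big(\epsilon+\mathcal O(k^{-1})\big)\frac{b_k}{k^2}\le b_{k+1}.
\]
This is the required inclusion. It also gives
$\bg_{k+1}(b_{k+1})=b_{k+1}-\Phi_k^{-1}(b_{k+1})\le b_{k+1}-b_k$, which completes the induction.
\end{proof}

\section{Examples}\label{sec:ex}
Table~\ref{tab} lists the three functions used in~\cite{faraz}. For each of them, our results
give the exact set of dampings for which the Nesterov flow has a slow manifold in the sense of
Definition~\ref{def:slow}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The examples of~\cite{faraz}, with $\bx=(x_1,x_2)$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Example & $f(\bx)$ & $\nabla^2f(\bx^\ast)$ & $\rho$ in~\cite{faraz} & Slow manifold exists for\\ \hline
1 & $\frac12(x_1^2+5x_2^2)$ & $\mathrm{diag}(1,5)$ & $3$ & no $\rho$\\ \hline
2 & $\frac14(x_1^4+50x_2^4)$ & $0$ & $1.5$ & $\rho\ge7+2\sqrt6\approx11.9$\\ \hline
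3 & $\log(e^{x_1^2}+e^{4x_2^2})-\log 2$ & $\mathrm{diag}(1,4)$ & $3$ & no $\rho$\\ \hline
\end{tabular}
\end{table}

Examples 1 and 3 are settled by Theorem~\ref{thm:main}(i), since their Hessians do not vanish at
the minimizer. In example 1 with $\rho=3$, the trajectories released from rest have
$x_2(t)=2a_2J_1(\sqrt5\,t)/(\sqrt5\,t)$, where $J_1$ is the Bessel function. They cease to form a
graph at its first zero, at $t\approx1.71$.

Example 2 satisfies~\eqref{eq:growth} with $p=4$, so a slow manifold requires
$\rho\ge\rho_4=7+2\sqrt6$. Conversely, $x_1$ and $\sqrt{50}\,x_2$ each follow the Nesterov flow
of $x^4/4$. For $\rho\ge\rho_4$, the product of the two manifolds given by
Theorem~\ref{thm:exist} is an invariant graph. It satisfies~\eqref{eq:dom}, because its integrand
is the larger of the two scalar integrands. At $\rho=3$, the folding is explicit.
Here $x_1(t)=a/(1+a^2t^2/8)$, and the trajectories from any two distinct points $a,a'>0$ meet at
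$t=\sqrt{8/(aa')}$. These trajectories decay like $t^{-2}$, so they are eventually locally
minimizing by Proposition~\ref{prop:action}, in agreement with~\cite{mw}.

None of this contradicts the theorem of~\cite{faraz}, in which the time interval is fixed before
$\rho$ is taken large. It does show that the long-time convergence seen in those simulations is
not attraction to a slow manifold.

\section{Conclusions}\label{sec:conc}
Over a bounded time interval, a strongly damped Nesterov flow is a first-order flow on a slow
manifold. We determined the damping needed for this description to hold until convergence.
The critical value is nine, independently of the dimension, and it rises to $\rho_p$ for
objectives with growth of order $p$. Above it, we constructed slow manifolds on which the flow is
exactly a time-dependent gradient flow. The standard value $\rho=3$ lies far below the critical
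one, for the flow and for the iterations alike.

The obstruction is the monotonicity formula~\eqref{eq:mono}. On a slow manifold, it prevents
typical trajectories from approaching the minimizer faster than $t^{-\gamma_-}$, and for
$\rho\le9$ this rate does not tend to zero.

Some questions remain. For the iterations, we assumed $f\in C^4$ and uniform attraction, and we
have not decided the endpoints $\rho=9$ and $\rho=\rho_p$. For the flow, $\rho_p$ is optimal over
the class~\eqref{eq:growth}, but an individual objective may need more damping.
In case (b) of Theorem~\ref{thm:exist}, we only locate its threshold between $\rho_p$ and $3+12\Gamma$.

\appendix
\section{Proof of Theorem~\ref{thm:disc}(i)}\label{app}
Since $0\le\sigma<\nu$, we have $\rho>1$. If~\eqref{eq:growth} is not assumed, put $\kappa=0$.
In both cases, we must show that $\gamma_-\ge\kappa$. Suppose instead that
\begin{equation}\label{eq:contra}
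\rho-3-2\kappa<2\sqrt\rho .
\end{equation}
Fix an orbit on the manifold with $\bx_{k_0}\neq\bo$. Below, $K$ is a large integer, and the
\emph{window} is the range $K\le k\le2K$.

\medskip\noindent\emph{Step 1: size of the orbit.}
We have $|\bv_k|\le\sigma|\bx_k|/k$ and $\bx_{k-1}=\bx_k-\bv_k$. Hence
\begin{equation}\label{eq:lower}
|\bx_k|\ge c\,k^{-\sigma}.
\end{equation}
On the window, $|\bx_k|$ and $|\by_k|$ are comparable to $|\bx_K|$, while $|\bv_k|$ and
$|\by_k-\by_{k-1}|$ are $\mathcal O(|\bx_K|/K)$. Moreover,
$s\nabla f(\by_k)=\bv_k-\bv_{k+1}-(1-\lambda_k)\bv_k$. Convexity and summation by parts give
\[
\sum_{k=K}^{2K}f(\by_k)\le\sum_{k=K}^{2K}\langle\nabla f(\by_k),\by_k\rangle
=\mathcal O\big(|\bx_K|^2/K\big).
\]
So $f(\by_k)=\mathcal O(|\bx_K|^2/K^2)$ for some $k$ in the window. The orbit is bounded, and
therefore $\bx_K\to\bo$. Under~\eqref{eq:growth}, we get $|\bx_K|=\mathcal O(K^{-\kappa})$.
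In both cases,
\begin{equation}\label{eq:vupper}
|\bv_k|=\mathcal O(k^{-1-\kappa}).
\end{equation}

\medskip\noindent\emph{Step 2: the slope is nearly symmetric.}
Put $G_k=\nabla\bg_k(\bx_k)$, $H_k=s\nabla^2f(\by_k)$ and $h_k=\|H_k\|$.
Differentiating the invariance relation $\bx_k=\bx_{k+1}-\bg_{k+1}(\bx_{k+1})$ with respect to
$\bx_k$, we obtain
\begin{equation}\label{eq:dric}
(I-G_{k+1})(I-H_k)(I+\lambda_kG_k)=I .
\end{equation}
Since $\|G_k\|\le\sigma/k$, this gives $H_k=G_k-G_{k+1}+\mathcal O(k^{-2})$.
By convexity, $h_k\le\operatorname{tr}H_k$, and telescoping yields
\begin{equation}\label{eq:hsum}
\sum_{k\ge K}h_k=\mathcal O(1/K).
\end{equation}
Let $A_k=G_k-G_k^\top$. By~\eqref{eq:dric}, the matrix
$(I+\lambda_kG_k)(I-G_{k+1})=(I-H_k)^{-1}$ is symmetric. Therefore
\begin{align*}
A_{k+1}&=\lambda_k\big(A_k-G_kG_{k+1}+G_{k+1}^\top G_k^\top\big)\\
&=\lambda_k\big(A_k-G_kA_k-A_kG_k^\top\big)+\mathcal O\big(h_k/k+k^{-3}\big).
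\end{align*}
Taking norms, we find
\[
(k+1)\|A_{k+1}\|\le k\|A_k\|-2(\nu-\sigma)\|A_k\|+C(h_k+k^{-2}).
\]
Summing over $k$ and using~\eqref{eq:hsum}, we conclude that $\sum_k\|A_k\|<\infty$.

\medskip\noindent\emph{Step 3: the averaged Hessian.}
Let $\bar H_k$ be the average of $s\nabla^2f$ over the segment from $\by_{k-1}$ to $\by_k$.
For a unit vector $\be$, the function $\varphi=\langle\nabla^2f\,\be,\be\rangle$ is nonnegative and
of class $C^2$. On a bounded set, $0\le\varphi-\tau|\nabla\varphi|+C\tau^2$ for $0\le\tau\le1$,
uniformly in $\be$. This gives Glaeser's inequality $|\nabla\varphi|\le C\sqrt\varphi$~\cite{glaeser}.
By Taylor's formula and Step~1,
\[
k\|\bar H_k-H_k\|\le C\big(\sqrt{h_k}\,|\bx_k|+|\bx_k|^2/k\big).
\]
By~\eqref{eq:hsum} and the Cauchy--Schwarz inequality, the sum of $\sqrt{h_k}$ over the window is
bounded. Since $\bx_k\to\bo$, the numbers
\begin{equation}\label{eq:ek}
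e_k=k^{-2}+h_k+\|A_k\|+k\|\bar H_k-H_k\|\qquad\text{satisfy}\qquad\sum_{k=K}^{2K}e_k\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: a discrete version of~\eqref{eq:sys}.}
Put $\bz_k=k(\bv_k-\bv_{k-1}-G_k\bv_k)$ and $\bw_k=(\bv_k,\bz_k)$.
From~\eqref{eq:iter}, we have $\bv_{k+1}=(I-\bar H_k)(\by_k-\by_{k-1})$ and
\[
\by_k-\by_{k-1}=(I+\lambda_kG_k)\bv_k+\mathbf r_k,\qquad
\mathbf r_k=\frac{\lambda_k}k\bz_k+(\lambda_k-\lambda_{k-1})\bv_{k-1}.
\]
We replace $\bar H_k$ by $H_k$, multiply by $I-G_{k+1}$, and use~\eqref{eq:dric}. This gives
\[
\frac{\bz_{k+1}}{k+1}=(I-G_{k+1})\bv_{k+1}-\bv_k
=(I+\lambda_kG_k)^{-1}\mathbf r_k+\mathcal O\big(\|\bar H_k-H_k\|\,|\bw_k|\big).
\]
Now $\lambda_k=1-\rho/k+\mathcal O(k^{-2})$ and
$\lambda_k-\lambda_{k-1}=\rho/k^2+\mathcal O(k^{-3})$. Also,
$\bv_{k-1}=\bv_k+\mathcal O(|\bw_k|/k)$ and $G_{k+1}=G_k+\mathcal O(e_k)$. It follows that
\begin{equation}\label{eq:dsys}
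\begin{aligned}
\bv_{k+1}-\bv_k&=G_k\bv_k+\frac1k\bz_k+\mathcal O(e_k|\bw_k|),\\
\bz_{k+1}-\bz_k&=-G_k\bz_k-\frac{\rho-1}k\bz_k+\frac\rho k\bv_k+\mathcal O(e_k|\bw_k|).
\end{aligned}
\end{equation}
By~\eqref{eq:ek} and~\eqref{eq:dsys}, $|\bw_k|$ is comparable to $|\bw_K|$ on the window.
Summing the first equation over $K\le k<(1+\epsilon)K$ gives
\[
\epsilon|\bw_K|\le C\max_{K\le k\le2K}|\bv_k|+\big(C\epsilon^2+o(1)\big)|\bw_K| .
\]
Fixing a small $\epsilon$ and using~\eqref{eq:vupper}, we get
\begin{equation}\label{eq:wupper}
|\bw_K|=\mathcal O(K^{-1-\kappa}).
\end{equation}

\medskip\noindent\emph{Step 5: monotonicity.}
For $|b|<2\sqrt\rho$, put $\cI_k^b=k^{\rho-1-b}\langle\bv_k,\bz_k\rangle$. In its increment, the
terms containing $G_k$ combine to $\langle A_k\bv_k,\bz_k\rangle=\mathcal O(e_k|\bw_k|^2)$.
Thus~\eqref{eq:dsys} gives
\[
\cI^b_{k+1}-\cI^b_k=k^{\rho-1-b}\Big[\frac{|\bz_k|^2+\rho|\bv_k|^2-b\langle\bv_k,\bz_k\rangle}k
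+\mathcal O(e_k|\bw_k|^2)\Big].
\]
The quadratic form in the numerator is positive definite. Summing over the window and
using~\eqref{eq:ek}, we obtain, for all large $K$,
\begin{equation}\label{eq:dmono}
\cI^b_{2K}-\cI^b_K\ge c\,K^{\rho-1-b}|\bw_K|^2 .
\end{equation}

By~\eqref{eq:contra}, we can choose $b>\rho-3-2\kappa$ with $|b|<2\sqrt\rho$.
Then $\cI^b_K\to0$ by~\eqref{eq:wupper}. Since $\cI^b_K$ does not decrease when $K$ is doubled,
$\langle\bv_K,\bz_K\rangle\le0$ for all large $K$.

Next take $b=-2$, which is allowed because $\rho>1$. Along $K=2^j$, the sequence $\cI^{-2}_K$ is
eventually nonpositive and nondecreasing, so its increments are bounded.
By~\eqref{eq:dmono} and comparability on windows, $|\bw_k|^2=\mathcal O(k^{-\rho-1})$.
Hence $|\bv_k|=\mathcal O(k^{-\nu-1})$. As $\bx_k\to\bo$, summation gives
$|\bx_k|=\mathcal O(k^{-\nu})$. This contradicts~\eqref{eq:lower}, because $\sigma<\nu$. \qed

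\begin{thebibliography}{99}
\bibitem{cc04} X.~Cabr\'e and A.~Capella, On the stability of radial solutions of semilinear
elliptic equations in all of $\mathbb R^n$, \emph{C. R. Math. Acad. Sci. Paris}, 338 (2004), 769--774.

\bibitem{cc06} X.~Cabr\'e and A.~Capella, Regularity of radial minimizers and extremal solutions
of semilinear elliptic equations, \emph{J. Funct. Anal.}, 238 (2006), 709--733.

\bibitem{faraz} M.~Farazmand, Multiscale analysis of accelerated gradient methods,
\emph{SIAM J. Optim.}, 30 (2020); arXiv:1807.11354.

\bibitem{fazly} M.~Fazly, Entire solutions of quasilinear symmetric systems,
\emph{Indiana Univ. Math. J.}, 66 (2017).

\bibitem{fenichel} N.~Fenichel, Geometric singular perturbation theory for ordinary differential
equations, \emph{J. Differential Equations}, 31 (1979), 53--98.

\bibitem{glaeser} G.~Glaeser, Racine carr\'ee d'une fonction diff\'erentiable,
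\emph{Ann. Inst. Fourier}, 13 (1963), 203--210.

\bibitem{jl} D.~D. Joseph and T.~S. Lundgren, Quasilinear Dirichlet problems driven by positive
sources, \emph{Arch. Rational Mech. Anal.}, 49 (1973), 241--269.

\bibitem{ks} N.~B. Kovachki and A.~M. Stuart, Continuous time analysis of momentum methods,
\emph{J. Mach. Learn. Res.}, 22 (2021).

\bibitem{mehra} R.~Mehra, M.~Parimi, A.~Yerudkar, S.~R. Wagh and N.~Singh, On the Nesterov's
acceleration: A NAIM perspective, arXiv:2604.27798, 2026.

\bibitem{mw} P.~Morteza and S.~Wright, When are Nesterov trajectories eventually locally
minimizing?, arXiv:2610.33341, 2026.

\bibitem{nesterov} Y.~Nesterov, A method of solving a convex programming problem with convergence
rate $O(1/k^2)$, \emph{Soviet Math. Dokl.}, 27 (1983), 372--376.

\bibitem{su} W.~Su, S.~Boyd and E.~J. Cand\`es, A differential equation for modeling Nesterov's
accelerated gradient method: Theory and insights, \emph{J. Mach. Learn. Res.}, 17 (2016).

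\bibitem{vil07} S.~Villegas, Asymptotic behavior of stable radial solutions of semilinear elliptic
equations in $\mathbb R^N$, \emph{J. Math. Pures Appl.}, 88 (2007), 241--250.

\bibitem{vil16} S.~Villegas, Dichotomy of stable radial solutions of $-\Delta u=f(u)$ outside a ball,
\emph{Calc. Var. Partial Differential Equations}, 55 (2016).

\bibitem{wibisono} A.~Wibisono, A.~C. Wilson and M.~I. Jordan, A variational perspective on
accelerated methods in optimization, \emph{Proc. Natl. Acad. Sci. USA}, 113 (2016), E7351--E7358.

\bibitem{zhang} P.~Zhang, A.~Orvieto and H.~Daneshmand, Rethinking the variational interpretation
of accelerated optimization methods, \emph{Advances in Neural Information Processing Systems}, 34 (2021).
\end{thebibliography}

\end{document}
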